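# The Price of Double Sampling: Tight Limits on Conflict Avoidance in Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic weighting algorithms for multi-objective learning try to follow a direction that avoids conflicts among the objectives. With small mini-batches, a standard tool is double sampling, as in the MoDo algorithm of Chen, Fernando, Ying and Chen. Their upper bounds suggest that conflict avoidance slows down optimization. We show that this trade-off is real for smooth nonconvex objectives, and we determine its rate. Our lower bound covers every algorithm that chooses its weights and step sizes from inner products of gradients computed in the same iteration, even if it remembers all past inner products.

Over $T$ iterations with a step size $1/T\lesssim\alpha\le T^{-1/2}$, the best worst-case average squared distance to the conflict-avoidant direction is $\Theta(\min\{1/(\alpha T),T^{-1/3}\})$. Static weighting attains the first term. MoDo attains the second, which improves its $T^{-1/4}$ guarantee. Consequently, reaching an $\epsilon$-Pareto stationary point with a small constant fraction of the conflict of static weighting takes $\Theta(\epsilon^{-6})$ samples at constant batch size, whereas static weighting itself needs $O(\epsilon^{-4})$. The same lower bound holds for avoiding steps that increase an objective.

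**Keywords:** multi-objective optimization, gradient conflict, double sampling, Pareto stationarity, lower bounds

## 1 Introduction

Multi-objective learning (MOL) trains one model for several criteria at once, as in multi-task learning (Sener and Koltun, 2018). With $f_{z,m}(x)$ denoting the $m$-th loss of model $x$ on datum $z$, the problem is

$$\min_{x\in\mathbb R^d}\ F(x)=[f_1(x),\dots,f_M(x)],\qquad f_m(x)=\mathbb E_z[f_{z,m}(x)].\tag{1.1}$$

*Static weighting* runs stochastic gradient descent on a fixed combination of the objectives. *Dynamic weighting* changes the combination so that each update stays close to the steepest common descent direction (Fliege and Svaiter, 2000; Désidéri, 2012), also called the *conflict-avoidant* (CA) direction.

Mini-batch estimates of this direction are biased. The remedies include growing batches (Liu and Vicente, 2021), stored gradient averages (Fernando et al., 2023), and *double sampling* (Chen et al., 2023; Xiao et al., 2023). Double sampling is attractive because it keeps the batch size constant and stores only $M$ weights.

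Chen et al. (2023) used their double-sampling algorithm, MoDo, to describe a trade-off among optimization, generalization and conflict avoidance. In the nonconvex case, they obtain either optimization error $T^{-1/4}$ with no CA guarantee, or optimization error $T^{-1/8}$ with CA distance $T^{-1/4}$. These are upper bounds, which raises the question

> ***Q1:** How far can the guarantees of MoDo be improved?*

Two observations answer it. First, a small average CA distance is not by itself evidence of conflict avoidance. Static weighting achieves $T^{-1/2}$, simply because its gradients become small. The informative quantity is the *cumulative conflict*, in which each CA distance is weighted by its step size. Second, the CA distance of MoDo can be improved to $T^{-1/3}$; see Sections 3.1 and 3.2.

MoDo is only one way to turn double samples into weights, so we also ask

> ***Q2:** Can a different weighting rule escape the trade-off?*

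It cannot, as long as it sees the gradients only through their inner products within each iteration; see Section 3.3. In particular, a phase transition occurs at $\alpha\asymp T^{-2/3}$. Above this step size, no such rule has a worst-case CA distance of smaller order than static weighting. Below it, MoDo is optimal. Table 1 summarizes the results.

**Table 1.** Rates for nonconvex objectives and constant batch size.

| Algorithm | Step size $\alpha$ | Opt. error | Average CA distance | Cumulative conflict |
|---|---|---|---|---|
| MoDo (Chen et al., 2023) | $T^{-3/4}$ | $T^{-1/8}$ | $T^{-1/4}$ | $1$ |
| Static (Prop. 3.1) | $T^{-1/2}$ | $T^{-1/4}$ | $T^{-1/2}$ | $1$ |
| **MoDo (Thm. 3.1)** | $\lesssim T^{-2/3}$ | $(\alpha T)^{-1/2}$ | $T^{-1/3}$ | $\alpha T^{2/3}$ |
| **Lower bound (Cor. 3.1)** | $T^{-1}\lesssim\alpha\le T^{-1/2}$ | – | $\min\{(\alpha T)^{-1},T^{-1/3}\}$ | $\min\{1,\alpha T^{2/3}\}$ |

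**Technical challenges.** The proofs address three difficulties.

- **C1)** Gradient noise must hide the correct weight without making the trajectory intractable. We place the noise in coordinates orthogonal to all true gradients. An algorithm that saw the vectors could discard it. In the matrix of inner products, however, it becomes a Wishart term, and gradients of size $\epsilon$ then reveal only $O(\epsilon^4)$ nats per iteration.
- **C2)** The algorithm controls its own trajectory. It may pause, move backwards, or spend its samples unevenly. We hide an independent sign in each of many cells that it must cross, and use one change of measure for the whole run.
- **C3)** For the upper bound, the optimal weight need not be continuous in $x$. We compare MoDo with a fixed weight on each of a sequence of windows, and charge the drift to the decrease of the objective.

## 2 Problem Formulation and Target of Analysis

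### 2.1 Preliminaries of MOL

The datum $z$ may be uniform on a training set or drawn afresh from a population. Let $\nabla F(x)\in\mathbb R^{d\times M}$ be the gradient matrix and $\Delta^M$ the probability simplex. The Pareto stationarity (PS) measure and the CA direction are

$$R(x)=\min_{\lambda\in\Delta^M}\|\nabla F(x)\lambda\|,\qquad d(x)=-\nabla F(x)\lambda^*(x),$$

where $\lambda^*(x)$ attains the minimum. All algorithms start at $x_0=0$, and $M\ge2$.

**Assumption 1.** Each $f_{z,m}$ has an $L$-Lipschitz gradient, and $f_m(x_0)-\inf f_m\le\Phi$.

**Assumption 2.** For all $x$ and $m$, $\|\nabla f_m(x)\|\le G$ and $\mathbb E_z\|\nabla f_{z,m}(x)-\nabla f_m(x)\|^2\le\sigma^2$.

A mini-batch consists of $b$ independent samples. We write $s^2=\sigma^2/b$.

### 2.2 Target of analysis

The *CA distance* of a weight $\lambda\in\Delta^M$ at $x$ is $\mathcal E(x,\lambda)=\|\nabla F(x)\lambda+d(x)\|^2$. The optimality condition for $\lambda^*(x)$ gives (Chen et al., 2023, Lemma C.2)

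$$\mathcal E(x,\lambda)\le\|\nabla F(x)\lambda\|^2-R(x)^2.\tag{2.1}$$

For a run with step sizes $\alpha_t$ and weights $\lambda_t$, let $Q_t=\nabla F(x_t)$. Define the *average CA distance* and the *cumulative conflict* by

$$\bar{\mathcal E}_T=\frac1T\sum_{t<T}\mathbb E[\mathcal E(x_t,\lambda_t)],\qquad \mathcal C_T=\sum_{t<T}\alpha_t\,\mathcal E(x_t,\lambda_t).$$

Chen et al. define their CA distance as a squared bias and bound it through this mean-square quantity. Section 3.3 also treats the conditional bias.

A more direct measure of conflict is the *cumulative ascent*

$$\mathcal A_T=\sum_{t<T}\alpha_t\max_m\big(-\langle\nabla f_m(x_t),Q_t\lambda_t\rangle\big)_+ .$$

It adds up the first-order increases of the most harmed objective, and it vanishes along the CA direction.

### 2.3 A class of stochastic algorithms for MOL

**Definition 2.1 (Gram-based algorithm).** Fix $k\ge1$ and $0<\bar\alpha\le1/L$. At iteration $t$, the algorithm draws $k$ fresh independent mini-batches, with gradient matrices $\hat Q_{t,1},\dots,\hat Q_{t,k}$ at $x_t$. It observes

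$$H_t=[\hat Q_{t,1},\dots,\hat Q_{t,k}]^\top[\hat Q_{t,1},\dots,\hat Q_{t,k}]$$

and an independent random seed $r_t$. As arbitrary measurable functions of $(H_i,r_i)_{i\le t}$, it chooses $\alpha_t\in[0,\bar\alpha]$, $\lambda_t\in\Delta^M$, and the coefficients of a convex combination $\bar Q_t$ of the $\hat Q_{t,i}$. It then sets $x_{t+1}=x_t-\alpha_t\bar Q_t\lambda_t$.

There is no limit on computation or on memory of past observations, and $\alpha_t=0$ is allowed.

MoDo is Gram-based with $k=2$. We analyze it without regularization, in the form

$$x_{t+1}=x_t-\tfrac{\alpha}{2}(\hat Q_{t,1}+\hat Q_{t,2})\lambda_t,\qquad \lambda_{t+1}=\Pi_{\Delta^M}\big(\lambda_t-\gamma\hat Q_{t,1}^\top\hat Q_{t,2}\lambda_t\big).\tag{2.2}$$

Chen et al. use $\lambda_{t+1}$ in the model step. Using $\lambda_t$ makes both steps conditionally unbiased with only two mini-batches. The lower bounds cover both orders. Static weighting is the case $\gamma=0$.

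## 3 Optimization, Conflict Avoidance and Their Trade-Off

Throughout, $c\in(0,1)$ denotes a sufficiently small absolute constant. Let

$$U_T=\frac1T\sum_{t<T}\mathbb E\|Q_t\lambda_t\|^2,\qquad V=M(G^2+s^2)^2.$$

Note that $\mathbb E[\min_{t\le T}R(x_t)]\le\sqrt{U_T}$.

### 3.1 CA distance of static weighting

**Proposition 3.1 (Static weighting).** *Under Assumptions 1 and 2, static weighting with $\alpha\le1/L$ satisfies*

$$\bar{\mathcal E}_T\le U_T\le\frac{2\Phi}{\alpha T}+L\alpha s^2.$$

**Proof.** The first inequality follows from (2.1). The second is the usual bound for stochastic gradient descent, namely (A.2) below with $\gamma=0$. ∎

For $\alpha\le\sqrt{\Phi/(Ls^2T)}$, this gives $\mathbb E[\mathcal C_T]\le3\Phi$. Thus a cumulative conflict of order $\Phi$ comes for free. We ask what it costs to reduce it to $\eta\Phi$ for a small $\eta$.

### 3.2 CA distance and optimization error of MoDo

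**Theorem 3.1 (Improved guarantee for MoDo).** *Suppose Assumptions 1 and 2 hold, and that $\delta_T=(VL\Phi/T)^{1/3}$ is at most $\min\{s^2,L\Phi\}$. With $\gamma=\delta_T/V$ and any $0<\alpha\le\Phi/(\delta_TT)$, algorithm (2.2) satisfies*

$$U_T\le\frac{4\Phi}{\alpha T},\qquad \bar{\mathcal E}_T\le45\,\delta_T.$$

The proof is in Appendix A. At $\alpha\asymp T^{-2/3}$, the optimization error is $O(T^{-1/6})$ and the CA distance is $O(T^{-1/3})$. Both exponents improve on the pair $(T^{-1/8},T^{-1/4})$.

### 3.3 Lower bounds for Gram-based algorithms

**Theorem 3.2 (Lower bound on cumulative conflict).** *Let $0<\eta\le1$ and $0<\epsilon\le\min\{G/10,\,10^{-3}\sqrt{L\Phi}\}$. Suppose that*

$$T\le\frac{c\,s^4L\Phi}{k^3\,\eta^2\max\{\eta,L\bar\alpha\}\,\epsilon^6}.\tag{3.1}$$

*For every Gram-based algorithm there is a problem in dimension $4k+8$, satisfying Assumptions 1 and 2, such that with probability at least $0.9$ one of the following holds:*

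*a) $\min_{t\le T}R(x_t)>\epsilon$ and $\sum_{t<T}\alpha_t<\Phi/\epsilon^2$;*

*b) $\mathcal C_T\ge c\,\eta\,\Phi$.*

*The statement remains true if each $\mathcal E(x_t,\lambda_t)$ in $\mathcal C_T$ is replaced by the conditional bias $\|\mathbb E[\bar Q_t\lambda_t\mid\mathcal F_t]+d(x_t)\|^2$, where $\mathcal F_t$ is the history before iteration $t$.*

The last sentence shows that the obstruction is not just the variance of the weights. The next theorem shows that it also forces steps in directions that increase an objective.

**Theorem 3.3 (Lower bound on cumulative ascent).** *Let $\epsilon$ be as above and let $T\le c\,s^4L\Phi/(k^3\epsilon^6)$. For every Gram-based algorithm there is a problem in dimension $4k+8$, satisfying Assumptions 1 and 2, such that with probability at least $0.9$,*

$$\min_{t\le T}R(x_t)>\epsilon\qquad\text{or}\qquad\mathcal A_T\ge c\,\Phi.$$

Both proofs are in Appendix B.

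**Remark 1.** The exponent $6$ has a simple origin. In the hard problem, the iterate descends a slope of size $\epsilon$ that is divided into about $\epsilon^{-2}$ cells. Each cell hides one bit, which determines the correct weight. Learning a bit from Gram matrices takes about $s^4/\epsilon^4$ iterations.

### 3.4 Optimization and conflict avoidance trade-off

We first combine the bounds at a fixed step size.

**Corollary 3.1 (Minimax CA distance).** *Fix $L,\Phi,G,s,M$ and $k\ge2$. There is a constant $C$ such that, for $T\ge C$ and $C/T\le\alpha\le T^{-1/2}$,*

$$\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \bar{\mathcal E}_T=\Theta\Big(\min\Big\{\frac1{\alpha T},\,T^{-1/3}\Big\}\Big),$$

*where the infimum is over Gram-based algorithms with $\alpha_t\equiv\alpha$.*

**Proof.** Proposition 3.1 gives $O(1/(\alpha T))$. If $\alpha\le\Phi/(\delta_TT)$, Theorem 3.1 gives $O(T^{-1/3})$. Otherwise $1/(\alpha T)=O(T^{-1/3})$ already.

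For the lower bound, apply Theorem 3.2 with $\bar\alpha=\alpha$, $\epsilon^2=\Phi/(\alpha T)$ and $\eta=\min\{1,c_1\alpha T^{2/3}\}$. Since $\eta^3\epsilon^6\le c_1^3\Phi^3/T$, condition (3.1) holds for a small constant $c_1$ once $L\alpha\le\eta$. For large $C$, we have $L\alpha\le\eta$, and $\epsilon$ is admissible. Alternative a) is impossible because $\sum_t\alpha_t=\Phi/\epsilon^2$. Hence $\bar{\mathcal E}_T\ge0.9\,c\,\eta\Phi/(\alpha T)$. ∎

Next we allow adaptive step sizes. Say that an algorithm *achieves $(\epsilon,\eta)$* if, on every problem satisfying Assumptions 1 and 2,

$$\mathbb E\big[\min_{t\le T}R(x_t)\big]\le\epsilon\qquad\text{and}\qquad\mathbb E[\mathcal C_T]\le\eta\Phi.$$

**Corollary 3.2 (Complexity of conflict avoidance).** *Fix $M$ and $k\ge2$, and let $G\le s$. Let $\eta$ and $\epsilon/\min\{G,\sqrt{L\Phi}\}$ be below a small absolute constant. Among Gram-based algorithms with $L\bar\alpha\le\eta$, the least number of iterations needed to achieve $(\epsilon,\eta)$ is*

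$$\Theta\Big(\frac{s^4L\Phi}{\eta^3\epsilon^6}\Big),$$

*and MoDo attains it. If steps up to $1/L$ are allowed, $\Omega(s^4L\Phi/(\eta^2\epsilon^6))$ iterations remain necessary.*

**Proof.** For the lower bounds, apply Theorem 3.2 with $4\epsilon$ and $4\eta/c$ in place of $\epsilon$ and $\eta$. By Markov's inequality, each alternative would have probability at most $1/4$, a contradiction.

For the upper bound, take $T=\lceil180^3VL\Phi/(\eta\epsilon^2)^3\rceil$ and $\alpha=4\Phi/(\epsilon^2T)$. Then $\delta_T\le\eta\epsilon^2/180$, so Theorem 3.1 applies. It gives $U_T\le\epsilon^2$ and $\mathbb E[\mathcal C_T]\le45\alpha T\delta_T\le\eta\Phi$. Finally, $V\le4Ms^4$ and $L\alpha=4\delta_T^3/(\epsilon^2V)\le\eta$. ∎

*Discussion of trade-off.* The bounds of Chen et al. give $O(\eta^{-3}\epsilon^{-8})$ iterations for this task. The exponent $8$ can therefore be lowered to $6$, and no further.

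The result also concerns test performance. In a single pass over $n=kbT$ fresh samples, $R$ is the PS population risk. Fix the batch size and a small $\eta$. The best iterate of a Gram-based algorithm with $\mathbb E[\mathcal C_T]\le\eta\Phi$ then has minimax risk $\Theta(n^{-1/6})$. Static weighting attains $O(n^{-1/4})$. For these algorithms, conflict avoidance provably worsens the population rate.

## 4 Application to Other MOL Algorithms

### 4.1 Algorithms covered by the lower bounds

With a fixed batch size and steps of at most $1/L$, Definition 2.1 includes:

- regularized MoDo, and the stochastic multi-gradient method SMG (Liu and Vicente, 2021);
- methods that put momentum on the weights (Zhou et al., 2022);
- SDMGrad (Xiao et al., 2023), whose inner iterations have $\alpha_t=0$;
- mini-batch PCGrad (Yu et al., 2020) and CAGrad (Liu et al., 2021).

When weights do not sum to one, their sum is absorbed into $\alpha_t$ and counts toward the step-size limit. For methods that do not aim at the CA direction itself, Theorem 3.3 is the relevant statement.

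The definition excludes methods that combine gradient *vectors* from different iterations, such as MoCo (Fernando et al., 2023). It also excludes methods that read loss values.

### 4.2 The role of the batch size

Since $s^2=\sigma^2/b$, Corollary 3.2 gives a total of

$$\Theta\big(\sigma^4L\Phi/(b\,\eta^3\epsilon^6)\big)\quad\text{samples for }1\le b\le\sigma^2/G^2.$$

In this range, doubling the batch size halves the total number of samples.

The lower bound therefore depends on forming inner products before averaging many gradients. For comparison, consider SMG on a training set with $\alpha=1/(2L)$. Chen (2026, Theorem 1) proves

$$\frac1T\sum_{t<T}\mathbb E[R(x_t)^2]\le\frac{16L\Phi}{T}+(4+2M)s^2.$$

Let $e_t$ be the largest column norm of $\hat Q_{t,1}-Q_t$, so that $\mathbb E[e_t^2]\le Ms^2$. The SMG weight minimizes $\|\hat Q_{t,1}\lambda\|$, so $\|Q_t\lambda_t\|\le R(x_t)+2e_t$. By (2.1), its CA distance is at most $4R(x_t)e_t+4e_t^2$. Thus $b\asymp M\sigma^2/(\eta^2\epsilon^2)$ and $T\asymp L\Phi/\epsilon^2$ achieve $(\epsilon,\eta)$, with $O(\eta^{-2}\epsilon^{-4})$ samples in total.

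### 4.3 Finite training sets

The hard problems use Gaussian noise. Chen et al. instead sample with replacement from a finite set of smooth and Lipschitz losses. Passing to that setting costs one logarithm.

**Proposition 4.1.** *Let $N=kbT$, and let $n\ge100N^2$ be even. Theorem 3.2 (for $\mathcal C_T$) and Theorem 3.3 hold for problems in which $z$ is uniform on $n$ training points, Assumption 1 holds, and every $f_{z,m}$ is $(G+\sqrt2\sigma)$-Lipschitz. The probability becomes $0.88$, the dimension becomes $O(k+\ln N)$, and $k^3$ is replaced by $k^2(k+\ln N)$.*

The proof is in Appendix B.7.

## 5 Related Works

**Theory of MOL.** The closest work is Chen et al. (2023). We use their measures, their inequality (2.1), and their idea of tracking the objective with the initial weight.

Zhang et al. (2025) obtain an unsquared average CA distance $\epsilon$ with $O(\epsilon^{-4})$ samples. By Proposition 3.1, static weighting also meets this target. For a guarantee at every iteration, they obtain $O(\epsilon^{-17})$ and report $O(\epsilon^{-12})$ for Xiao et al. (2023). More recent upper bounds use growing batches or stored gradients (Chen, 2026; Huang and Chen, 2026; Zhuo et al., 2026).

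Quinton and Rey (2024) observed that many aggregation rules depend only on the Gram matrix. We know of no earlier lower bound on the CA distance for this class.

**Lower bounds and non-stationary optimization.** The $\Omega(\epsilon^{-4})$ bound of Arjevani et al. (2023) concerns stationarity alone, so it does not measure the cost of conflict avoidance. Windowed comparators, and lower bounds with one hidden bit per block, come from non-stationary stochastic optimization (Besbes et al., 2015), where the exponent $1/3$ also occurs. There the drift is external. Here the algorithm's own steps create it, and the feedback is a Gram matrix.

**Estimation under symmetry.** A Gram matrix reveals its vectors only up to an orthogonal transformation. Such invariances are known to raise the power of the noise level in sample complexity, for instance in multi-reference alignment (Bandeira et al., 2020). Lemma B.1 is an elementary instance of this effect.

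## 6 Conclusions, Limitations, and Future Work

For Gram-based algorithms on smooth nonconvex problems, the trade-off between optimization and conflict avoidance is real. Static weighting is rate-optimal above the step size $T^{-2/3}$, and MoDo is rate-optimal below it.

**Limitations.** We do not determine the dependence on $M$ and $k$. For steps larger than $\eta/L$, the exponent of $1/\eta$ lies between $2$ and $3$. Theorem 3.3 has no matching upper bound here. The lower bounds do not cover a bias averaged over entire runs, where errors at different iterates can cancel.

**Future work.** Natural next cases are strongly convex objectives and many passes over a small training set.

## Appendix A. Bounding the CA Distance of MoDo

**Organization of proof.** We bound $U_T$, then bound the regret of the weights on windows, and finally choose the parameters. Write $\mathbb E_t$ for expectation given $\mathcal F_t$.

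**Optimization error.** By independence of the two mini-batches, $\hat Q_{t,1}^\top\hat Q_{t,2}\lambda_t$ has conditional mean $Q_t^\top Q_t\lambda_t$ and conditional second moment at most $V$. The projection is nonexpansive. Hence every $\mathcal F_t$-measurable $\lambda\in\Delta^M$ satisfies

$$2\gamma\langle Q_t\lambda_t,Q_t(\lambda_t-\lambda)\rangle\le\|\lambda_t-\lambda\|^2-\mathbb E_t\|\lambda_{t+1}-\lambda\|^2+\gamma^2V.\tag{A.1}$$

Smoothness of $F\lambda_0$ gives

$$\mathbb E_t[F(x_{t+1})\lambda_0]\le F(x_t)\lambda_0-\alpha\langle Q_t\lambda_0,Q_t\lambda_t\rangle+\tfrac{L\alpha^2}{2}\big(\|Q_t\lambda_t\|^2+s^2\big).$$

Insert (A.1) with $\lambda=\lambda_0$ and sum over $t$. For $L\alpha\le1$, we obtain

$$U_T\le\frac{2\Phi}{\alpha T}+\gamma V+L\alpha s^2.\tag{A.2}$$

When $\gamma=0$, we have $\lambda_t=\lambda_0$, and (A.2) follows without (A.1).

**Regret on windows.** Fix $\beta\in(0,1]$ and let $B=\lceil\beta/(L\alpha)\rceil$. Split the iterations into $\lceil T/B\rceil$ consecutive windows of length at most $B$.

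For a window $I$ that starts at time $t_0$, use the comparator $\lambda=\lambda^*(x_{t_0})$. Convexity, (A.1), and the bound $2$ on the squared diameter of $\Delta^M$ give

$$\sum_{t\in I}\mathbb E\big[\|Q_t\lambda_t\|^2-\|Q_t\lambda\|^2\big]\le\frac2\gamma+|I|\gamma V.\tag{A.3}$$

Let $\varrho_t=\|x_t-x_{t_0}\|$. Both $R$ and $x\mapsto\|\nabla F(x)\lambda\|$ are $L$-Lipschitz, so $\|Q_t\lambda\|\le R(x_t)+2L\varrho_t$. Young's inequality then yields

$$\|Q_t\lambda\|^2-R(x_t)^2\le2\beta R(x_t)^2+6L^2\varrho_t^2/\beta.\tag{A.4}$$

Splitting $x_t-x_{t_0}$ into its drift and a martingale gives

$$\mathbb E[\varrho_t^2]\le2\alpha^2(B-1)\Big(\sum_{i\in I}\mathbb E\|Q_i\lambda_i\|^2+s^2\Big).$$

We have $B-1\le\beta/(L\alpha)$ and $B(B-1)\le2(B-1)^2$. Therefore

$$\frac{L^2}{T}\sum_{t<T}\mathbb E[\varrho_t^2]\le4\beta^2U_T+2\beta L\alpha s^2.$$

Combining this with (2.1), (A.3), (A.4) and $R(x_t)\le\|Q_t\lambda_t\|$ gives

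$$\bar{\mathcal E}_T\le\frac2{\gamma T}+\gamma V+12L\alpha s^2+\frac{2L\alpha}{\gamma\beta}+26\beta U_T.$$

This also holds for $\beta>1$, because $\bar{\mathcal E}_T\le U_T$. Minimizing over $\beta$ gives

$$\bar{\mathcal E}_T\le\frac2{\gamma T}+\gamma V+12L\alpha s^2+15\sqrt{L\alpha U_T/\gamma}.\tag{A.5}$$

**Proof of Theorem 3.1.** Write $\delta=\delta_T$. The parameter choices give $\gamma V=\delta$, $L\Phi/(\gamma T)=\delta^2$ and $L\alpha\le\delta^2/V$. Since $\delta\le s^2$ and $V\ge s^4$, we have $L\alpha\le1$ and $L\alpha s^2\le\delta$.

By (A.2), $U_T\le2\Phi/(\alpha T)+2\delta\le4\Phi/(\alpha T)$. Hence $L\alpha U_T/\gamma\le4\delta^2$. Also $2/(\gamma T)=2\delta^2/(L\Phi)\le2\delta$. Substituting into (A.5) gives $\bar{\mathcal E}_T\le(2+1+12+30)\delta$. ∎

## Appendix B. Proofs of the Lower Bounds

**Organization of proof.** Lemma B.1 bounds the information in one Gram matrix. Section B.2 constructs the problems. Lemma B.2 shows that fixed controls must fail for one of the two signs of each cell. Lemma B.3 extends this to adaptive algorithms. The theorems then follow by computing the cost of a failure.

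It suffices to take $M=2$. For larger $M$, repeat the second loss and merge its weights.

### B.1 Auxiliary lemma

**Lemma B.1 (Shifted Wishart matrices).** *Let $\Xi\in\mathbb R^{D\times q}$ have independent $\mathcal N(0,s^2/D)$ entries, where $D\ge2q+6$, and let $W=\Xi^\top\Xi$. For every $A\succeq0$,*

$$\mathrm{KL}\big(\mathrm{Law}(W+A)\,\|\,\mathrm{Law}(W)\big)\le\frac{D(\operatorname{tr}A)^2}{2s^4}.$$

**Proof.** Let $v=s^2/D$. We use two standard facts (Muirhead, 1982, Section 3.2). On positive definite matrices, the density of $W$ is proportional to $\det(X)^{(D-q-1)/2}e^{-\operatorname{tr}X/(2v)}$. For every unit vector $e$, the variable $(v\,e^\top W^{-1}e)^{-1}$ is $\chi^2_{D-q+1}$.

By the first fact, the divergence equals

$$\frac{\operatorname{tr}A}{2v}-\frac{D-q-1}{2}\,\mathbb E\ln\det\big(I+W^{-1/2}AW^{-1/2}\big).$$

Let $Z=\operatorname{tr}(W^{-1}A)\ge0$. The log-determinant is at least $\ln(1+Z)\ge Z-Z^2/2$.

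Diagonalize $A$. The second fact and Minkowski's inequality give

$$\mathbb E Z=\frac{\operatorname{tr}A}{v(D-q-1)},\qquad\mathbb E Z^2\le\frac{(\operatorname{tr}A)^2}{v^2(D-q-1)(D-q-3)}.$$

The first-order terms cancel, which leaves at most $(\operatorname{tr}A)^2/(4v^2(D-q-3))$. Finally, $D-q-3\ge D/2$. ∎

### B.2 Construction of the problems

Let $a=3\epsilon$. We use two choices of parameters:

- **(I)** For Theorem 3.2, let $\omega=\sqrt\eta\,a$ and $p_0=\eta a/8$.
- **(II)** For Theorem 3.3, let $\eta=1$, $\omega=a$ and $p_0=2a$.

In both cases, set

$$\kappa=\max\{\eta,L\bar\alpha\},\qquad\ell=\frac{60\kappa a}{L},\qquad K=\Big\lfloor\frac{\Phi}{12a\ell}\Big\rfloor,\qquad\Lambda=aK\ell.$$

The hypotheses imply

$$p_0\le2\omega\le2a,\qquad\frac{4p_0}{\ell}\le L,\qquad a\bar\alpha\le\frac{\ell}{60},\qquad K\ge150,\qquad\frac\Phi{13}\le\Lambda\le\frac\Phi{12}.$$

For $0\le j<K$, *cell $j$* is the interval $[j\ell,(j+1)\ell)$, and its *core* is $[(j+\frac14)\ell,(j+\frac34)\ell]$. Given signs $\nu\in\{\pm1\}^K$, define

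$$p\big((j+\xi)\ell\big)=\nu_jp_0\min\{1,4\xi,4(1-\xi)\}\qquad(0\le\xi<1),$$

and let $p=0$ outside the cells. This function is $L$-Lipschitz, vanishes at the cell boundaries, and equals $\nu_jp_0$ on the core of cell $j$.

Let $Y=8\Lambda/\omega$. Define $\psi$ and $\chi$ by $\psi(0)=\chi(0)=0$ and

$$\psi'(u)=-\min\{a,(a-L(u-K\ell))_+\},\qquad\chi'(y)=\min\{\omega,(\omega-L(|y|-Y))_+\}.$$

Write $x=(u,y,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^D$, where $D=4k+6$. A datum $z=(z_1,z_2)$ consists of two independent $\mathcal N(0,\sigma^2I_D/D)$ vectors. With $h(u,y)=\int_0^up+\chi(y)$, the losses are

$$f_{z,1}(x)=\psi(u)+h(u,y)+\langle z_1,\zeta\rangle,\qquad f_{z,2}(x)=\psi(u)-h(u,y)+\langle z_2,\zeta\rangle.$$

**The assumptions hold.** The losses are separable, and $\psi''$ and $p'$ are nonzero on disjoint sets. Hence the losses are $L$-smooth. The gradient variance is $\sigma^2$, and $\|\nabla f_m\|\le\sqrt{10}\,a\le G$. Moreover,

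$$f_m(0)-\inf f_m\le\Big(\Lambda+\frac{a^2}{2L}\Big)+2\Lambda+\Big(8\Lambda+\frac{a^2}{2L}\Big)\le\Phi.$$

**Dynamics.** Let $\Omega=\{u<K\ell,\ |y|\le Y\}$. For a weight $\lambda$, let $\theta\in[-1,1]$ be its first entry minus its second. On $\Omega$,

$$\nabla F(x)\lambda=g_\theta:=(-a+\theta p(u),\ \theta\omega,\ 0).$$

Minimizing over $\theta\in\mathbb R$ gives

$$R(x)^2\ge\frac{a^2\omega^2}{p(u)^2+\omega^2}\ge\frac{a^2}5>\epsilon^2\qquad\text{on }\Omega.\tag{B.1}$$

The noise acts only on $\zeta$. Thus, while $x_t\in\Omega$,

$$u_{t+1}=u_t+\alpha_t(a-\theta_tp(u_t)),\qquad y_{t+1}=y_t-\alpha_t\theta_t\omega,\qquad H_t=J\otimes\Gamma(u_t)+W_t.\tag{B.2}$$

Here $J$ is the $k\times k$ all-ones matrix, and $\Gamma(u)$ is the Gram matrix of $(-a+p(u),\omega)$ and $(-a-p(u),-\omega)$. The $W_t$ are independent and distributed as in Lemma B.1 with $q=2k$.

The *ideal run* follows (B.2) at all $t<T$, even outside $\Omega$. With the same samples and seeds, it agrees with the true run up to and including the first iterate outside $\Omega$. We continue the ideal run for $t\ge T$ with $\alpha_t=\bar\alpha$ and $\theta_t=0$.

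Two properties will be used repeatedly.

1. Each step changes $u$ by at most $3a\bar\alpha\le\ell/20$.
2. The run never crosses a cell boundary backwards. Indeed, if $u_t\ge j\ell$ with $0\le j\le K$, then $\alpha_t|p(u_t)|\le\alpha_tL(u_t-j\ell)\le u_t-j\ell$.

### B.3 Crossing one cell

Let $(\vartheta_t)$ be a sequence of real *guesses*, with $\vartheta_t=0$ for $t\ge T$. The *mass* of a set of iterations is the sum of their step sizes.

Cell $j$ is *missed* if the iterations with $u_t$ in its core and $\nu_j\vartheta_t\le0$ have mass at least $\ell/(60a)$. For fixed sequences $(\alpha_t,\theta_t,\vartheta_t)$, this event depends only on $\nu_0,\dots,\nu_j$, by property 2.

**Lemma B.2.** *Fix $(\alpha_t,\theta_t,\vartheta_t)_t$ and $\nu_0,\dots,\nu_{j-1}$. Suppose either that the parameters are (I), or that they are (II) and $\vartheta_t=\theta_t$. Then cell $j$ is missed for at least one value of $\nu_j$.*

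**Proof.** The time $t_j$ of entry into cell $j$ does not depend on $\nu_j$. Measure positions from $j\ell$, so that $0\le u_{t_j}\le\ell/20$.

*Case (I).* The speed $a-\theta_tp(u_t)$ lies in $[7a/8,9a/8]$. Let $I$ be the set of $t\ge t_j$ such that

$$\frac{\ell}{3a}\le\sum_{i=t_j}^{t-1}\alpha_i\le\frac{\ell}{2a}.$$

This set does not depend on $\nu_j$, and its mass is at least $\ell/(6a)-\bar\alpha\ge\ell/(12a)$. For $t\in I$ and either sign, $u_t$ lies in $[7\ell/24,\ 9\ell/16+\ell/20]$, which is inside the core. For one of the two signs, the iterations with $\nu_j\vartheta_t\le0$ carry at least half of the mass of $I$.

*Case (II).* Let $u^+$ and $u^-$ be the runs with $\nu_j=+1$ and $\nu_j=-1$. Let $t''$ be the first time at which one of them exceeds $3\ell/4$. By symmetry, assume that $u^+$ does. Let $t'-1$ be the last earlier time with $u^+<\ell/4$. During $[t',t'')$, the run $u^+$ is in the core, and $u^-\in[0,3\ell/4]$.

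Let $\mu_+$ and $\mu_-$ be the masses of the iterations in $[t',t'')$ with $\theta_t>0$ and $\theta_t\le0$, respectively. If $\mu_-\ge\ell/(60a)$, the cell is missed for $\nu_j=+1$. So assume that $a\mu_-<\ell/60$.

The speed of $u^+$ is at most $a$ when $\theta_t>0$, and at most $3a$ otherwise. It advances by at least $0.45\ell$ during this interval. Therefore $a\mu_+\ge0.45\ell-3a\mu_-\ge0.4\ell$.

The speed of $u^-$ is at least $a$ when $\theta_t>0$, and at least $-a$ otherwise. Consider $\min\{u_t^-,0.3\ell\}$, which stays in $[0,0.3\ell]$.

- It gains at least $a\alpha_t$ when $\theta_t>0$ and $u_t^-<\ell/4$.
- It does not decrease at the other iterations with $\theta_t>0$.
- It loses at most $a\mu_-$ in total.

Hence the iterations with $\theta_t>0$ and $u^-_t$ before the core have mass at most $0.3\ell/a+\mu_-$. Those with $\theta_t>0$ and $u_t^-$ in the core have mass at least $(0.1-\frac1{60})\ell/a\ge\ell/(60a)$. The cell is therefore missed for $\nu_j=-1$. ∎

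### B.4 Change of measure

Set $\iota=72Dk^2\omega^4/s^4$. We have $D\le10k$, $\omega^4=81\eta^2\epsilon^4$ and $K\ge L\Phi/(7020\kappa\epsilon^2)$. For small $c$, the hypothesis on $T$ in either theorem thus implies

$$T\iota\le K/160.\tag{B.3}$$

**Lemma B.3.** *Assume (B.3). Let each $\vartheta_t$ be a function of $(H_i,r_i)_{i\le t}$, with $\vartheta_t=\theta_t$ in case (II). Then there is a sign vector $\nu$ for which the ideal run misses at least $K/4$ cells with probability at least $0.9$.*

**Proof.** Let $\Gamma_0$ be the $2\times2$ matrix whose entries all equal $a^2-\omega^2$. For $w\in\mathbb R^2$, put $w_\pm=w_1\pm w_2$. Writing $p=p(u)$,

$$w^\top(\Gamma(u)-\Gamma_0)w=\omega^2w_+^2-2ap\,w_+w_-+(p^2+\omega^2)w_-^2.$$

This is nonnegative in case (I), because $a|p|\le\omega^2$. It is nonnegative in case (II), because $\Gamma_0=0$. Also,

$$\operatorname{tr}(\Gamma(u)-\Gamma_0)=4\omega^2+2p^2\le12\omega^2.$$

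By Lemma B.1, for every $u$, the divergence of $J\otimes\Gamma(u)+W_t$ from $J\otimes\Gamma_0+W_t$ is at most $\iota$.

Let $P$ be the law of $(\nu,(H_t,r_t)_{t<T})$ in the ideal run with uniform $\nu$. Let $P_0$ be the law obtained by using $H_t=J\otimes\Gamma_0+W_t$ instead. The position $u_t$ is a function of $\nu$ and of earlier observations. The chain rule therefore gives $\mathrm{KL}(P\|P_0)\le T\iota$.

Let $E$ be the event that fewer than $K/4$ cells are missed. Under $P_0$, all controls and guesses are independent of $\nu$. Condition on them and reveal the signs in order. By Lemma B.2, each cell is missed with conditional probability at least $1/2$. The Azuma–Hoeffding inequality gives $P_0(E)\le e^{-K/8}$.

Data processing gives $\mathrm{KL}(P\|P_0)\ge P(E)\ln(1/P_0(E))-\ln2$. Hence

$$P(E)\le\frac{8(T\iota+\ln2)}{K}\le0.1.$$

Averaging over $\nu$ gives the required sign vector. ∎

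### B.5 Proof of Theorem 3.2

Use the parameters (I). The speed is at least $7a/8$. Whenever $u_t<K\ell$, it follows that

$$\sum_{i<t}\alpha_i\le\frac{8K\ell}{7a}<\frac{\Phi}{\epsilon^2},\qquad|y_t|\le\frac{8\omega K\ell}{7a}\le Y.$$

Thus the true and ideal runs agree until $u$ reaches $K\ell$. If this has not happened by time $T$, alternative a) holds by (B.1). Assume from now on that it has.

In the core of cell $j$, the minimizer of $\|g_\theta\|$ is

$$\theta^*=\nu_j\frac{ap_0}{p_0^2+\omega^2},\qquad\frac19\le|\theta^*|\le\frac18.$$

Moreover, $\|g_\theta-g_{\theta^*}\|^2\ge\omega^2(\theta-\theta^*)^2$.

For the CA distance, take $\vartheta_t=\theta_t$. Each core iteration with $\nu_j\vartheta_t\le0$ then has CA distance at least $\omega^2/81$.

For the conditional bias, let $\vartheta_t$ be the mean of $\theta_t$ when past observations are held fixed, $r_t$ is fresh, and $H_t$ is drawn as $J\otimes\Gamma_0+W_t$. This is a function of past observations. Let $\bar\theta_t=\mathbb E[\theta_t\mid\mathcal F_t]$. Pinsker's inequality gives $|\bar\theta_t-\vartheta_t|\le\sqrt{2\iota}$.

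Reaching $K\ell$ takes at least $20K$ iterations, so (B.3) gives $\sqrt{2\iota}\le1/40$. The first two coordinates of $\mathbb E[\bar Q_t\lambda_t\mid\mathcal F_t]$ are those of $g_{\bar\theta_t}$. Each core iteration with $\nu_j\vartheta_t\le0$ therefore has conditional bias at least

$$\omega^2\big(\tfrac19-\tfrac1{40}\big)^2\ge\frac{\omega^2}{144}.$$

In either version, choose $\nu$ by Lemma B.3. With probability at least $0.9$, at least $K/4$ cells are missed. If $K\ell$ is reached by time $T$, all their core iterations belong to the true run, and

$$\mathcal C_T\ge\frac K4\cdot\frac{\ell}{60a}\cdot\frac{\omega^2}{144}=\frac{\eta\Lambda}{34560}\ge c\,\eta\Phi.\qquad∎$$

### B.6 Proof of Theorem 3.3

Use the parameters (II), take $\vartheta_t=\theta_t$, and choose $\nu$ by Lemma B.3. Work on the event that at least $K/4$ cells are missed. We may assume that $\mathcal A_T\le\Lambda$, since otherwise the conclusion holds.

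Write $v_t=a-\theta_tp(u_t)$ for the speed. On $\Omega$, the ascent rate is

$$\pi_t:=\max_m\big(-\langle\nabla f_m(x_t),g_{\theta_t}\rangle\big)_+=\big(|\theta_ta^2-p(u_t)v_t|-av_t\big)_+.$$

In particular, $a(-v_t)_+\le\pi_t$. Since $|p|\le2a$ and $|v_t|=v_t+2(-v_t)_+$,

$$a^2|\theta_t|\le\pi_t+av_t+2a|v_t|\le5\pi_t+3av_t.$$

Sum this up to the first exit time $t\le T$ from $\Omega$, if there is one. We get $a|y_t|\le5\mathcal A_T+3au_t$. If $u_t<K\ell$, this gives $a|y_t|<8\Lambda=aY$, contradicting the exit. So the run can leave $\Omega$ only by reaching $u\ge K\ell$.

If it does not leave by time $T$, then (B.1) gives $\min_{t\le T}R(x_t)>\epsilon$. Otherwise, all core iterations belong to the true run. At a core iteration with $\nu_j\theta_t\le0$, we have $v_t\ge a$ and

$$\pi_t=a^2|\theta_t|+av_t\ge a^2.$$

Therefore

$$\mathcal A_T\ge\frac K4\cdot\frac{\ell}{60a}\cdot a^2=\frac{\Lambda}{240}\ge c\,\Phi.\qquad∎$$

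### B.7 Proof of Proposition 4.1

Repeat the construction with $D=\max\{4k+6,\lceil7\ln(200N)\rceil\}$. The modified hypothesis on $T$ again implies (B.3), which is the only place where the upper bound on $D$ was used.

The chi-square Chernoff bound gives $\Pr(\|z_m\|^2>2\sigma^2)\le e^{-D/7}$. Draw $n/2$ independent data from the Gaussian law conditioned on $\|z_1\|,\|z_2\|\le\sqrt2\sigma$. Let the training set contain each datum $z$ together with $-z$. The empirical objective is then exactly $F$, and each loss is $(G+\sqrt2\sigma)$-Lipschitz.

Among $N$ draws with replacement, some pair $\{z,-z\}$ is selected twice with probability at most $N^2/n\le0.01$. If this does not happen, the draws are independent samples from the conditioned law, averaged over the choice of training set. Such samples are within total variation $2Ne^{-D/7}\le0.01$ of $N$ Gaussian samples.

The conclusions are events determined by the samples and the seeds. Their probabilities therefore drop by at most $0.02$. Averaging over the training set gives one fixed set with probability at least $0.88$. ∎

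## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199.
- A. Bandeira, J. Niles-Weed and P. Rigollet (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2.
- O. Besbes, Y. Gur and A. Zeevi (2015). Non-stationary stochastic optimization. *Operations Research* 63.
- L. Chen (2026). Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174.
- L. Chen, H. Fernando, Y. Ying and T. Chen (2023). Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. arXiv:2305.20057.
- J.-A. Désidéri (2012). Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique* 350.
- H. Fernando, H. Shen, M. Liu, S. Chaudhury, K. Murugesan and T. Chen (2023). Mitigating gradient bias in multi-objective learning: A provably convergent approach. *ICLR*.
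- J. Fliege and B. Svaiter (2000). Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research* 51.
- C. Huang and L. Chen (2026). Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412.
- B. Liu, X. Liu, X. Jin, P. Stone and Q. Liu (2021). Conflict-averse gradient descent for multi-task learning. *NeurIPS*.
- S. Liu and L. N. Vicente (2021). The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. arXiv:1907.04472.
- R. Muirhead (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- P. Quinton and V. Rey (2024). Jacobian descent for multi-objective optimization. arXiv:2406.16232.
- O. Sener and V. Koltun (2018). Multi-task learning as multi-objective optimization. *NeurIPS*.
- P. Xiao, H. Ban and K. Ji (2023). Direction-oriented multi-objective learning: Simple and provable stochastic algorithms. *NeurIPS*.
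- T. Yu, S. Kumar, A. Gupta, S. Levine, K. Hausman and C. Finn (2020). Gradient surgery for multi-task learning. *NeurIPS*.
- Q. Zhang, P. Xiao, S. Zou and K. Ji (2025). MGDA converges under generalized smoothness, provably. *ICLR*.
- S. Zhou, W. Zhang, J. Jiang, W. Zhong, J. Gu and W. Zhu (2022). On the convergence of stochastic multi-objective gradient manipulation and beyond. *NeurIPS*.
- F. Zhuo, Y. Yang and Y. Zhou (2026). ClipVR-MGDA: Optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134.
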